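# A short proof of the optimality equations for efficient return functions in finite-horizon vector-valued Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns finite-horizon Markov decision processes with vector rewards, finitely many states, compact action sets, and rewards and transition probabilities that are continuous in the action. Mifrani, Saint-Pierre and Savy showed that the sets of efficient return functions of Markovian deterministic policies are the unique solution of a backward recursion. The paper gives a short, self-contained proof of this theorem, in which one maximization of a coordinate sum replaces Zorn's lemma and the analysis of chains. The proof covers additive rewards and nonnegative multiplicative rewards. Their further assertion, that their algorithm lists every policy with an efficient return function, is shown to be false. For additive rewards, a forward pass through the solution of the recursion is shown to produce exactly these policies.

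**Keywords:** Multi-objective Markov decision processes; dynamic programming; Pareto efficiency; principle of optimality.

## 1. Introduction

In a Markov decision process, a controller observes a randomly evolving system, acts on it, and collects rewards. If the rewards are real numbers and the horizon is finite, a best policy can be found by backward induction (Puterman, 2014). When performance is measured on several scales at once, such as revenue and storage cost, the rewards become vectors. Two policies may then be incomparable, and one looks for the efficient, or Pareto maximal, returns.

White (1982) proposed a backward recursion on sets of return vectors, with one set for each state. Mifrani (2023) showed that it can produce vectors that no Markovian deterministic policy attains, because it combines continuations drawn from different policies. Mifrani, Saint-Pierre and Savy (n.d.), hereafter MSS, avoid this by working with return *functions*, which record the return of a single policy from every state. Their main theorem (MSS, Theorem 3) assumes a finite state space, compact action sets and continuous data. It states that the sets of efficient return functions are the unique solution of

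$$U_t=e\big(\{T_t^d v : d\in D,\ v\in U_{t+1}\}\big),\qquad t<N, \tag{1}$$

$$U_N=\{R_N\}. \tag{2}$$

Here $e(\cdot)$ denotes the efficient subset, $D$ is the set of decision rules, $R_N$ is the terminal reward, and $T_t^d v$ is the return from using $d$ at epoch $t$ and receiving $v$ thereafter.

The proof in MSS first shows that each return function lies below an efficient one. To do so, it expands the return over all future epochs, takes limits along sequences of policies, bounds every chain by a theorem of Birkhoff (1940), and applies a lemma of Henig (1985) that rests on Zorn's lemma. An induction follows, in which each of two inclusions is obtained by constructing new policies. Mifrani (2023) proves a related state-by-state result on a similar plan, using subsequence extraction and a general theorem on compact ordered sets.

None of this machinery is needed. A return function on finitely many states is a point of a Euclidean space, and an efficient point above it is found by maximizing the sum of the coordinates. Both inclusions then follow from one squeeze. The only outside facts we use are elementary properties of compact sets, including the extreme value theorem. We know of no shorter proof of the theorem.

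The individual ideas are classical. Maximizing the sum of the objectives over the points that dominate a given point is a device of Ecker and Kouada (1975) and Benson (1978). That dominated points may be discarded before an order-preserving operation is a principle of the Pareto algebra of Geilen, Basten, Theelen, and Otten (2007). Monotonicity has long been recognized as the basis of dynamic programming (Denardo, 1967; Morin, 1982), and Henig (1985) treats maximal returns in general partially ordered sets. More recently, Feinstein, Kováčová, Neufeld, and Rudloff (2026) obtained a recursion for the set of all return functions in a discounted model with randomized policies. Their Theorem 4.2 corresponds to Equation (5) below and does not discard dominated functions. Our contribution to the theorem of MSS is to reduce its proof to these elementary steps.

Under the assumptions of MSS, we do three things: (1) we prove their main theorem in full; (2) we show by example that their Proposition 3 and Corollary 2, according to which their algorithm finds every policy with an efficient return function, are false as stated; and (3) for additive rewards, we show how all such policies can nevertheless be recovered from the sets $U_t$.

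Section 2 describes the model. Section 3 contains the proofs; the main theorem needs only Lemma 1 and the paragraph that proves Theorem 1. Section 4 treats multiplicative rewards and comments on the hypotheses.

## 2. Model Assumptions and Notation

The epochs are $1,\dots,N$, and the state space $S$ is finite. The actions allowed in state $s$ form a nonempty compact set $A_s\subset\mathbb R$. Choosing $a\in A_s$ at epoch $t<N$ earns $R_t(s,a)\in\mathbb R^m$ and leads to state $j$ with probability $p_t(j|s,a)$. Both quantities are continuous in $a$. The terminal reward is $R_N(s)\in\mathbb R^m$. Decision rules are the elements of the compact set $D=\prod_{s\in S}A_s$, and policies are the elements $\pi=(d_1,\dots,d_{N-1})$ of $\Pi=D^{N-1}$.

We identify the space $F(S,\mathbb R^m)$ of functions from $S$ to $\mathbb R^m$ with $\mathbb R^{m|S|}$, and we order all Euclidean spaces coordinatewise. For a subset $X$ of a partially ordered set, $e(X)$ consists of those $x\in X$ such that no other point of $X$ lies above $x$.

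For $t<N$, $d\in D$ and $v\in F(S,\mathbb R^m)$, put

$$(T_t^d v)(s)=R_t(s,d(s))+\sum_{j\in S}p_t(j|s,d(s))\,v(j). \tag{3}$$

This expression is jointly continuous in $(d,v)$. It is order-preserving in $v$, because probabilities are nonnegative.

Let $u_t^\pi(s)$ be the expected total reward of $\pi$ from state $s$ at epoch $t$. Conditioning on the next state gives

$$u_N^\pi=R_N,\qquad u_t^\pi=T_t^{d_t}u_{t+1}^\pi\quad(t<N). \tag{4}$$

Write $V_t=\{u_t^\pi:\pi\in\Pi\}$. The function $u_{t+1}^\pi$ depends only on $d_{t+1},\dots,d_{N-1}$, and $d_t$ may be chosen independently of these rules. Hence

$$V_N=\{R_N\},\qquad V_t=\{T_t^d v:d\in D,\ v\in V_{t+1}\}\quad(t<N). \tag{5}$$

## 3. Theoretical Results

We use the two optimality concepts of MSS.

**Definition 1.** *A policy $\pi$ is F-optimal if $u_1^\pi\in e(V_1)$. It is V-optimal if $u_1^\pi(s)\in e(\{v(s):v\in V_1\})$ for every $s\in S$.*

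For a family $\Phi$ of maps defined on a set $X$, write $\Phi(X)=\{f(x):f\in\Phi,\ x\in X\}$.

**Lemma 1.** *Let $K\subset\mathbb R^n$ be compact, and let $\Phi$ be a family of order-preserving maps from $K$ into a partially ordered set. Then:*

*(a) every $v\in K$ satisfies $v\le w$ for some $w\in e(K)$;*

*(b) $e(\Phi(K))=e(\Phi(e(K)))$.*

*Proof.* (a) The set $\{w\in K:w\ge v\}$ is compact and contains $v$, so it has a point $w$ of largest coordinate sum. Any other point of $K$ above $w$ would belong to the same set and have a larger sum. Thus $w\in e(K)$.

(b) Put $Y=\Phi(K)$ and $Z=\Phi(e(K))\subseteq Y$. By (a), each $y=f(v)\in Y$ lies below some $y^*=f(w)\in Z$. If $y\in e(Y)$, then $y=y^*\in Z$, and so $y\in e(Z)$. If $z\in e(Z)$ and $z\le y\in Y$, then $z\le y\le y^*$ forces $y^*=z$, hence $y=z$; so $z\in e(Y)$. □

The main theorem follows.

**Theorem 1** (MSS, Theorem 3). *Under the assumptions of Section 2, Equations (1) and (2) have the unique solution $U_t=e(V_t)$, $t=1,\dots,N$.*

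*Proof.* By (5), $V_N$ is a single point and $V_t$ is a continuous image of $D\times V_{t+1}$, so every $V_t$ is compact. Lemma 1(b), with $K=V_{t+1}$ and $\Phi=\{T_t^d:d\in D\}$, says that the sets $e(V_t)$ satisfy (1). They also satisfy (2). The solution is unique because the equations determine $U_N,U_{N-1},\dots,U_1$ in turn. □

The same lemma gives Theorem 2, Proposition 1 and Theorem 4 of MSS.

**Corollary 1.** *F-optimal policies exist, and every V-optimal policy is F-optimal. Moreover, for each $s\in S$,*

$$e(\{v(s):v\in V_1\})=e(\{v(s):v\in U_1\}).$$

*Proof.* The set $V_1$ is nonempty and compact, so $e(V_1)\ne\emptyset$ by Lemma 1(a). If $\pi$ is V-optimal and $u_1^\pi\le v\in V_1$, then $v(s)=u_1^\pi(s)$ for every $s$, so $\pi$ is F-optimal. The displayed identity is Lemma 1(b) with $K=V_1$ and the single map $v\mapsto v(s)$. □

We turn from return functions to policies. Algorithm 1 of MSS outputs the set

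$$P^*=\{\pi\in\Pi:u_t^\pi\in U_t\text{ for all }t=1,\dots,N\}.$$

Their Proposition 3 and Corollary 2 assert that $P^*$ contains every F-optimal policy. This need not be so.

**Example 1.** Let $N=3$, $m=2$, $S=\{1,2\}$, $A_1=\{0\}$ and $A_2=\{0,1\}$. Let every transition lead to state 1. Put $R_t(s,a)=(a,a)$ for $t=1,2$, and $R_3=0$. A policy is determined by the actions $(a_1,a_2)$ that it takes in state 2 at epochs 1 and 2. Its returns are

$$u_1^\pi(1)=u_2^\pi(1)=(0,0),\qquad u_1^\pi(2)=(a_1,a_1),\qquad u_2^\pi(2)=(a_2,a_2).$$

The policies $(1,0)$ and $(1,1)$ are both F-optimal, and both V-optimal. But $u_2^\pi\in U_2$ only if $a_2=1$, so $P^*$ omits $(1,0)$.

The argument in MSS requires $T_t^d$ to preserve *strict* domination. This fails when the improvement occurs only at states that cannot be reached. The remedy is to impose conditions at reachable states alone; reachability plays a comparable role in the linear programming approach of Mifrani and Noll (2025). For $\pi=(d_1,\dots,d_{N-1})$, define

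$$B_1^\pi=S,\qquad B_{t+1}^\pi=\{j\in S:p_t(j|s,d_t(s))>0\text{ for some }s\in B_t^\pi\}. \tag{6}$$

**Theorem 2.** *Under the assumptions of Section 2, a policy $\pi=(d_1,\dots,d_{N-1})$ is F-optimal if and only if there exist $v_1\in U_1,\dots,v_N\in U_N$ such that*

$$v_t(s)=(T_t^{d_t}v_{t+1})(s)\qquad\text{for all }t<N\text{ and }s\in B_t^\pi. \tag{7}$$

*Proof.* By (3) and (6), the values of $T_t^{d_t}v$ on $B_t^\pi$ depend only on the values of $v$ on $B_{t+1}^\pi$. Since $v_N=R_N=u_N^\pi$, backward induction using (4) shows that (7) is equivalent to

$$v_t=u_t^\pi\ \text{ on }B_t^\pi\qquad\text{for all }t\le N. \tag{8}$$

If (8) holds, then $u_1^\pi=v_1\in U_1=e(V_1)$, so $\pi$ is F-optimal.

Conversely, let $\pi$ be F-optimal and fix $t$. By Lemma 1(a) and Theorem 1, there is a $v_t\in U_t$ with $v_t\ge u_t^\pi$. The function $w=T_1^{d_1}\cdots T_{t-1}^{d_{t-1}}v_t$ belongs to $V_1$ by (5). Let $q(s,j)$ be the probability under $\pi$ of moving from $s$ at epoch 1 to $j$ at epoch $t$. Then (3) and (4) give

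$$w(s)-u_1^\pi(s)=\sum_{j\in S}q(s,j)\big(v_t(j)-u_t^\pi(j)\big)\qquad(s\in S).$$

Every summand is nonnegative, and $u_1^\pi$ is efficient in $V_1$, so every summand is zero. For each $j\in B_t^\pi$ there is an $s$ with $q(s,j)>0$. Hence (8) holds. □

Theorem 2 leads to the following procedure.

**Algorithm 1.** *Recovery of the F-optimal policies.*

1. Solve (1) and (2). Choose $v_1\in U_1$, and set $B_1=S$.
2. For $t=1,\dots,N-1$, choose $d_t\in D$ and $v_{t+1}\in U_{t+1}$ such that $T_t^{d_t}v_{t+1}=v_t$ on $B_t$. Then compute $B_{t+1}$ by (6).
3. Output $(d_1,\dots,d_{N-1})$.

Equation (1) guarantees that the choice in step 2 is always possible. By Theorem 2, the possible outputs are exactly the F-optimal policies. The V-optimal policies are then identified among them by Corollary 1.

We can also say what remains true of the algorithm of MSS.

**Corollary 2.** *Every policy in $P^*$ is F-optimal, and every member of $U_1$ is the return function of a policy in $P^*$. If no matrix $(p_t(j|s,d(s)))_{s,j\in S}$ with $d\in D$ and $t\le N-2$ has a zero column, then $P^*$ contains every F-optimal policy.*

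*Proof.* The first claim follows from $U_1=e(V_1)$. Given $v_1\in U_1$, repeated use of (1) yields $d_t\in D$ and $v_{t+1}\in U_{t+1}$ with $v_t=T_t^{d_t}v_{t+1}$ on all of $S$. The resulting policy has $u_t^\pi=v_t$ for every $t$, which proves the second claim. Under the hypothesis on columns, $B_t^\pi=S$ for all $\pi$ and all $t<N$. For an F-optimal $\pi$, (8) and (2) then give $u_t^\pi\in U_t$ for every $t$. □

## 4. Conclusions and Discussion

The proof of Theorem 1 uses only the compactness of $D$, the recursion (4), and the continuity and monotonicity of the operators $T_t^d$. It therefore covers the multiplicative model of MSS as well. In that model the rewards have nonnegative components, and (3) is replaced by

$$(T_t^d v)(s)=R_t(s,d(s))\circ\sum_{j\in S}p_t(j|s,d(s))\,v(j),$$

where $\circ$ is the componentwise product. Conditioning on the next state again gives (4), and this operator is again continuous in $(d,v)$ and order-preserving in $v$. Theorem 1 and Corollary 1 thus hold with the same proofs. Theorem 2 and Corollary 2 are asserted only for additive rewards.

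The compactness assumption cannot simply be dropped. In Example 1, replace $A_2$ by $[0,1)$ and set $R_1=0$. Then $V_2$ has no efficient point, so the recursion gives $U_2=U_1=\emptyset$, although $e(V_1)=\{0\}$. Any proof of Theorem 1 must therefore contain an attainment argument. Ours contains exactly one, the maximization in Lemma 1(a).

Finally, when the action sets are finite, running through all the choices in Algorithm 1 is a finite procedure. For infinite action sets, the algorithm describes the F-optimal policies exactly, but we make no claim about computing the sets $U_t$.

## References

Benson, H. P. (1978). Existence of efficient solutions for vector maximization problems. *Journal of Optimization Theory and Applications*, *26*(4), 569–580.

Birkhoff, G. (1940). *Lattice Theory*. American Mathematical Society.

Denardo, E. V. (1967). Contraction mappings in the theory underlying dynamic programming. *SIAM Review*, *9*(2), 165–177.

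Ecker, J. G., & Kouada, I. A. (1975). Finding efficient points for linear multiple objective programs. *Mathematical Programming*, *8*, 375–377.

Feinstein, Z., Kováčová, G., Neufeld, A., & Rudloff, B. (2026). Multi-objective Markov decision process: Set-valued Bellman's principle and fixed point perspective. *arXiv:2611.12663*.

Geilen, M., Basten, T., Theelen, B., & Otten, R. (2007). An algebra of Pareto points. *Fundamenta Informaticae*, *78*(1), 35–74.

Henig, M. I. (1985). The principle of optimality in dynamic programming with returns in partially ordered sets. *Mathematics of Operations Research*, *10*(3), 462–470.

Mifrani, A. (2023). A counterexample and a corrective to the vector extension of the Bellman equations of a Markov decision process. *arXiv:2306.16937*.

Mifrani, A., & Noll, D. (2025). Linear programming for finite-horizon vector-valued Markov decision processes. *arXiv:2502.13697*.

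Mifrani, A., Saint-Pierre, P., & Savy, N. (n.d.). *Solution methods for a class of finite-horizon vector-valued Markov decision processes*. Manuscript, Toulouse Mathematics Institute. Statement numbers cited above refer to this version.

Morin, T. L. (1982). Monotonicity and the principle of optimality. *Journal of Mathematical Analysis and Applications*, *88*(2), 665–674.

Puterman, M. L. (2014). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. John Wiley & Sons.

White, D. J. (1982). Multi-objective infinite-horizon discounted Markov decision processes. *Journal of Mathematical Analysis and Applications*, *89*(2), 639–647.
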